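# The Price of Label-Free Domain Consistency: A Spectral Contamination Floor and the Sharp Label Complexity of Per-Domain Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A retriever that never sees a query's domain is asked to keep wrong-domain evidence within a budget on each of $C$ domains, counting only the queries it answers. We determine when this is possible and how many labeled calibration queries it takes. The attainable budgets are characterized by a Perron root, which can lie far below the router-error floor of existing certificates. For a frozen router, one linear program certifies any budget above that root, with distribution-free validity. Our main theorem concerns routers that must be learned. Uniform convergence asks for about $C$ labels per domain. We prove that the true requirement is $\exp\sqrt{\ln C\,\ln\Gamma}$, up to factors polylogarithmic in $C$, for an explicit constant $\Gamma$. Above this threshold, the number of labels $n$ and the best guaranteed answer rate $a$ lie asymptotically on the hyperbola $\ln n\cdot\ln(1/a)=\ln C\cdot\ln\Gamma$. The lower bounds cover every procedure and every way of composing the served list.

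## 1 Introduction

When one index holds several bodies of documents, a relevant result may come from the wrong one. Manoharan [1] calls the share of such results *contamination* and asks for a separate guarantee on each domain, although queries carry no domain label at serving time. His layer, C3R, controls risk within each inferred domain and transfers the bound to the true domain. The transfer adds the router's misrouting rate, so no budget below that rate is certified, however much data is available.

Two questions remain. First, what is the real limit? If an empty list scores zero, as in [1], then silence meets every budget. We therefore measure contamination *among answered queries*, which is the stronger requirement. Second, how many labels does a certificate need? A domain is contaminated by what the router does in the other $C-1$ groups. Its risk depends on all of their parameters, and only its own queries reveal it.

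Existing tools answer neither question. The finite-sample methods we know for class-conditional selective error treat two classes [2]. Generic multi-risk calibration [3] charges each domain for the complexity of the whole router.

**Contributions.**

1. **The exact floor (Section 4, Theorem 1).** A budget vector is strictly attainable if and only if a Perron root is below one. Equivalently, there is *some* domain prior under which every domain has sufficiently confident queries. Guarantees for inferred domains therefore transfer to true domains with no slack, at a cost paid in abstention.

2. **The sharp label complexity (Section 4, Theorem 2).** Learning and certifying a router takes $\exp(\sqrt{\ln C\ln\Gamma}\pm O(\ln\ln C))$ labels per domain. We also find the trade-off between labels and answer rate, with its leading constant. This is the main result.

3. **A layer that reaches these limits (Section 5, Theorem 3).** It fits $C$ coupled answer probabilities and certifies them on the same sample, paying only $\ln C$ for their number.

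**Results preview.** Suppose each domain has a clean region covering half of its queries, and the budget is $5\%$. Then $\Gamma=19$. In the worst case, any constant answer rate needs $C^{\Omega(1)}$ labels per domain. If any positive answer rate is acceptable, about $e^{1.72\sqrt{\ln C}}$ labels are necessary and sufficient. This is smaller than every power of $C$ and larger than every power of $\ln C$. Theorem 2 is asymptotic in $C$, while Theorems 1 and 3 apply to any number of domains.

## 2 Related Work

**Conformal risk control with groups.** Risk-controlling prediction sets [4] and conformal risk control [5] calibrate one monotone parameter. Extensions cover finite policy families [3], sequentially ordered risks [6], and non-monotone losses under stability conditions [7]. Multi-class Neyman–Pearson classification [8] constrains class-conditional errors without abstention. The latent-domain problem and the use of two calibration splits come from [1].

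**Selective prediction.** Chow's rule [9] thresholds the posterior, and one-sided prediction [10] learns one answer region per class. Both control error averaged over classes. The closest statistical work is by Rava and Gang [2], who certify the two selective errors of a binary classifier. For two known distributions, Regula, Lami and Wilde [11] characterize the attainable conditional errors through the Hilbert projective metric. Theorem 1 extends the classical case of their result to $C$ distributions.

**Power control.** The linear algebra behind Theorem 1 is classical [12]. In wireless networks it gives the spectral feasibility condition [13], least feasible power vectors [14], and uplink–downlink duality [15]. We borrow these ideas, with answer probabilities in the role of transmit powers.

**Learning from many distributions.** Learners for many distributions save labels by sampling adaptively [16]. With $r$ rounds, an overhead of the form $C^{\Theta(1/r)}$ appears [17]. Our sampling is not adaptive, and levels of abstention play a role similar to rounds. Operator norms of confusion matrices appear in [18]. We know of no earlier bound, upper or lower, of the order in Theorem 2.

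## 3 Problem Setup

**Domains and contamination.** Queries of domain $c\in[C]$ have an unknown law $P_c$. Document provenance is known. For a label-free serving rule, let $f_j(q)$ be the expected fraction of the list that comes from domain $j$, with an empty list contributing zero. Then $A(q)=\sum_jf_j(q)\le1$ is the probability of answering $q$.

We call any such measurable $f\ge0$ a *policy*. Every policy can be realized by serving a list from domain $j$ with probability $f_j(q)$. Writing $P(h)=\int h\,dP$, the answer rate and the contamination of domain $c$ are
$$a_c=P_c(A),\qquad \mathrm{CSCR}_c=1-\frac{P_c(f_c)}{P_c(A)}.$$
Budgets satisfy $0<\alpha_c\le\frac12$, and their odds are $\beta_c=\alpha_c/(1-\alpha_c)\le1$. A policy *meets* the budgets if $a_c>0$ and $\mathrm{CSCR}_c\le\alpha_c$ for every $c$. It then also meets them under the convention of [1].

**Routers and thinning.** A *router* $g$ maps queries to $[C]\cup\{\bot\}$, where $\bot$ means abstention. Its confusion matrix is $Q_{cj}=P_c(g=j)$, and $O$ denotes $Q$ with the diagonal set to zero. A *thinning* of $g$ is a policy $f_j=t_j\mathbf 1\{g=j\}$ with $t\in(0,1]^C$. Define
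$$D_\varepsilon=(1-\varepsilon)\,\mathrm{diag}(\beta_cQ_{cc})-(1+\varepsilon)\,O .$$
A thinning meets the budgets strictly exactly when $D_0t>0$. Vector inequalities are coordinatewise.

**Certifiers.** A *certifier* reads labeled queries, may randomize, and either outputs a policy or refuses. It is *sound* at level $\gamma$ if, for every choice of $P_1,\dots,P_C$, the probability that it outputs a policy failing the budgets is at most $\gamma$.

## 4 The Limits of Latent-Group Risk Control

**The floor.** For a prior $w$ on $[C]$, let $P_w=\sum_cw_cP_c$, and let $p_w(j\mid q)$ be the posterior. Call domain $j$ *recognizable under $w$* if $P_w\{p_w(j\mid q)>1-\alpha_j\}>0$. For a router with all $Q_{cc}>0$, define the leak matrix $M_{cj}=O_{cj}/(\beta_cQ_{cc})$.

**Theorem 1 (Spectral floor).** *The following are equivalent.*

1. *Some policy meets all budgets strictly.*
2. *Some router has a leak matrix of spectral radius less than one.*
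3. *Under some strictly positive prior, every domain is recognizable.*
4. *Under every prior, some domain is recognizable.*

*A given router with all $Q_{cc}>0$ has a thinning that meets the budgets strictly if and only if its leak matrix has spectral radius less than one. This holds whenever its impurities $\pi_j=\Pr(y\ne j\mid g=j)$ satisfy $\pi_j<\alpha_j$ under a single strictly positive prior, where $y$ is the true domain.*

**Intuition.** Misrouting rates control the rows of the confusion matrix, and impurities control its columns. A matrix and its transpose have the same Perron root, so either kind of control suffices. The proof is in Appendix A.

**The label complexity.** From here to the end of the section, all domains have the same budget $\alpha$, with odds $\beta$, and $\gamma=1/20$.

**Assumption 1 (Sampling).** The certifier receives $n$ i.i.d. queries from each $P_c$, independently across domains.

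**Assumption 2 (Router class).** The certifier knows a class $\mathcal G$ of routers. For each $j$, the regions $\{g^{-1}(j):g\in\mathcal G\}$ have VC dimension at most $d$, where $d\ge1$. The usual measurability conventions apply.

One example is a frozen domain probe followed by a learned linear gate in each group.

**Assumption 3 (A good router exists).** Some $g^\star\in\mathcal G$ satisfies, for all $c$ and $j$,
$$Q_{cc}\ge s,\qquad \sum_{j'}O_{cj'}\le\rho,\qquad \sum_{c'}O_{c'j}\le\nu .$$

Soundness must hold without Assumption 3. We call a certifier *complete at rate $a$* if, whenever Assumption 3 holds, it outputs a policy with all $a_c\ge a$ with probability at least $1-\gamma$. Let $n^\star(C,a)$ be the least $n$ for which every class in Assumption 2 has a sound certifier that is complete at rate $a$. The output may be any policy. At $a=0$, soundness still requires positive answer rates.

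**Theorem 2 (Label complexity).** *Fix $\alpha,s,\rho,\nu,d$ with $0\le\rho\le\nu$ and $\rho<\beta s<1-s$, and let*
$$\Gamma=\frac{1-s-\rho}{\beta s-\rho}>1 .$$
*The following hold as $C\to\infty$.*

*(a) With no requirement on the answer rate,*
$$n^\star(C,0)=\exp\!\Big(\sqrt{\ln C\,\ln\Gamma}\pm O(\ln\ln C)\Big).$$

*(b) If $\ln(1/a)/\ln\ln C\to\infty$, then*
$$\ln n^\star(C,a)=(1+o(1))\,\max\Big\{\frac{\ln C\,\ln\Gamma}{\ln(1/a)},\ \sqrt{\ln C\,\ln\Gamma}\Big\}.$$

*(c) For every fixed $a>0$, $n^\star(C,a)\ge C^{\Omega(1)}$.*

**Intuition.** A router fitted on $n$ labels per domain is accurate for all but roughly a $1/n$ fraction of the domains. The exceptions can be repaired by answering their groups $\Gamma$ times as often as the others, which dilutes their contamination. The problem then recurs among the exceptions.

After $\ln C/\ln n$ rounds no exception remains, and the smallest answer rate is $\Gamma^{-\ln C/\ln n}$. A relative answer rate below $1/n$ cannot be certified, because an unobserved leak would overwhelm it. Equating these two rates gives (a). Appendix B proves the upper bounds, and Appendix C shows that no other strategy does better.

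**Why the conditions are there.** The inequality $\rho<\beta s$ says that $g^\star$ meets the budget with room to spare. If $\beta s>1-s$, the diagonal of $Q$ alone enforces the budget, and $O(\ln C)$ labels suffice. The constant $\nu$ may be arbitrarily large, but if it is removed and $\rho>0$, then $C^{\Omega(1)}$ labels are necessary. The last two claims are proved at the ends of Appendices B and C.

## 5 The Thinning Control Layer

The layer takes any router $g$ fixed before calibration and allows heterogeneous budgets. Its parameters are $\varepsilon\in(0,\frac18]$ and a minimum answer probability $b\in(0,1]$.

> **Algorithm 1: calibration and serving**
>
> *Calibrate.* Let $N_{cj}$ count the domain-$c$ queries routed to $j$. Set $\kappa=\ln(C/\gamma)/\varepsilon$ and
> $$F_c(t)=(1-\varepsilon)\beta_cN_{cc}\,t_c-(1+\varepsilon)\sum_{j\ne c}N_{cj}\,t_j .$$
> Let $\hat t$ minimize $\sum_jt_j$ over $t\in[b,1]^C$ subject to $F_c(t)\ge\kappa$ for all $c$. Refuse if this program is infeasible.
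>
> *Serve.* If $g(q)=j$, return the top-ranked documents of domain $j$ with probability $\hat t_j$. In every other case, abstain.

**Theorem 3 (Calibration).** *Under Assumption 1, for any $\gamma\in(0,1)$:*

*(a) Algorithm 1 is sound at level $\gamma$.*

*(b) If some $v\in[b,1]^C$ satisfies $D_{3\varepsilon}v\ge(2\kappa/n)\mathbf 1$, the algorithm refuses with probability at most $\gamma$.*

*Proof.* Suppose $t$ and $t'$ satisfy constraint $j$, and $t_j\le t'_j$. Their coordinatewise minimum satisfies $F_j(t\wedge t')\ge F_j(t)$. Each constraint is therefore preserved by minima, and by compactness $\hat t$ is the least feasible vector.

(a) Fix $c$ and condition on the samples of the other domains. For $\tau\in[b,1]$, let $t(\tau)$ be the least vector in $[b,1]^C$ that has $c$-th coordinate $\tau$ and satisfies all constraints $j\ne c$, when one exists. This path does not depend on domain $c$'s sample. It contains $\hat t$, because $t(\hat t_c)\le\hat t$ also satisfies constraint $c$ and so equals $\hat t$.

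Take $\tau\le\tau'$ on the path, and put $\lambda=\tau'/\tau$. The vector $\lambda t(\tau)$ satisfies the constraints $j\ne c$, so $t(\tau')\wedge\lambda t(\tau)$ is a candidate in the definition of $t(\tau')$. Hence $t(\tau')\le\lambda t(\tau)$, with equality in coordinate $c$. It follows that $F_c(t(\tau'))\ge\lambda F_c(t(\tau))$. The events $E_\tau=\{F_c(t(\tau))\ge\kappa\}$ thus increase with $\tau$.

For $z\in[0,1]$ we have $e^{\varepsilon(1-\varepsilon)z}\le1+\varepsilon z$ and $e^{-\varepsilon(1+\varepsilon)z}\le1-\varepsilon z$. So every fixed $t\in[0,1]^C$ satisfies
$$\mathbb E\,e^{\varepsilon F_c(t)}\le\big(1+\varepsilon(D_0t)_c\big)^n .$$
Whenever $(D_0t(\tau))_c\le0$, Markov's inequality gives $\Pr(E_\tau)\le e^{-\varepsilon\kappa}=\gamma/C$. These events are nested, so their union obeys the same bound. That union contains the event that the algorithm outputs $\hat t$ with $(D_0\hat t)_c\le0$. Sum over $c$.

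(b) For $z\in[0,1]$ we also have $e^{-\varepsilon(1-\varepsilon)z}\le1-\varepsilon(1-3\varepsilon)z$ and $e^{\varepsilon(1+\varepsilon)z}\le1+\varepsilon(1+3\varepsilon)z$. Therefore
$$\Pr\big(F_c(v)<\kappa\big)\le\exp\big(\varepsilon\kappa-\varepsilon n(D_{3\varepsilon}v)_c\big)\le\gamma/C .$$
So $v$ is feasible with probability at least $1-\gamma$. ∎

**Sample size.** Suppose some thinning $v\in[b,1]^C$ has contamination odds at most $(1-7\varepsilon)\beta_c$ and has $Q_{cc}v_c\ge a$ for all $c$. Then $(D_{3\varepsilon}v)_c\ge\varepsilon\beta_ca$, so it suffices that
$$n\ge\frac{2\ln(C/\gamma)}{\varepsilon^2\,a\,\min_c\beta_c}.$$
Together with Theorem 1, this shows that every budget strictly above the router's spectral floor can be certified, by taking $\varepsilon$ and $b$ small and $n$ large.

## 6 A Worked Example

Take two domains and a router that never abstains. Suppose it misroutes $23\%$ of a hard domain and $1\%$ of an easy one. The certificate of [1] cannot go below $0.23$ on the hard domain.

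For a common budget, the spectral floor has odds $\sqrt{(0.23/0.77)(0.01/0.99)}$, which corresponds to $\alpha\approx0.052$. Unequal budgets can go lower on one side. With $t=(1,\frac16)$, the contamination rates are $0.047$ and $0.057$, and the answer rates are $0.81$ and $0.175$. The easy domain bears most of the abstention.

## 7 Conclusion

The limit on label-free per-domain control is spectral, and one linear program reaches it for a frozen router. When the router is learned, abstention substitutes for labels along an explicit hyperbola, down to about $\exp\sqrt{\ln C\ln\Gamma}$ labels per domain and no further.

**Scope and limitations.** We report no experiments. The guarantees concern provenance and say nothing about relevance within a domain. Theorem 2 is a worst case over router classes, and its learner solves an empirical feasibility problem that may be computationally hard. A jointly trained softmax probe need not satisfy Assumption 2 with $d$ independent of $C$.

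**Future work.** The joint dependence on $C$ and $d$ is open, as is the label complexity of jointly trained probes.

## Ethical Considerations

Thinning protects some domains by withholding good answers from others. A deployment should report per-domain answer rates along with its contamination certificate.

## Appendix A: Proof of the Spectral Floor

We use a standard fact about M-matrices [12, Ch. 6]. Let $D=\Delta-O$, where $\Delta$ is a positive diagonal matrix and $O\ge0$. The following are equivalent:

- $\Delta^{-1}O$ has spectral radius less than one;
- $Dt>0$ for some $t>0$;
- $w^\top D>0$ for some $w>0$.

Apply this to $D_0$. The inequality $(w^\top D_0)_j>0$ reads $\sum_{c\ne j}w_cQ_{cj}<\beta_jw_jQ_{jj}$, which says that $\pi_j<\alpha_j$ under the prior $w$. This proves the claims about a given router, and also (2)⇒(1).

**(1)⇒(3).** Form $D_0$ from $Q_{cj}=P_c(f_j)$. Then $D_0\mathbf 1>0$, so $w^\top D_0>0$ for some strictly positive prior $w$. Coordinate $j$ of this inequality is equivalent to
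$$\int f_j(q)\,\big(p_w(j\mid q)-(1-\alpha_j)\big)\,dP_w>0 .$$
Hence $j$ is recognizable under $w$.

**(3)⇒(2).** The sets $\{p_w(j\mid q)>1-\alpha_j\}$ are disjoint, because $\alpha_j\le\frac12$. They define a router with $Q_{jj}>0$ and $\pi_j<\alpha_j$.

**(1)⇔(4).** As $f$ ranges over policies, the vectors $z$ with $z_c=P_c(f_c)/(1-\alpha_c)-P_c(A)$ form a convex set. Statement (1) says that this set meets the open positive orthant. By separation, this holds exactly when every prior $w$ has $w^\top z>0$ for some policy. Finally,
$$w^\top z=\sum_j\int f_j(q)\Big(\frac{p_w(j\mid q)}{1-\alpha_j}-1\Big)dP_w ,$$
which can be made positive exactly when some domain is recognizable under $w$. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 2

**Proposition 4.** *For every real $p\ge p_0$, there is a sound certifier, complete at rate $s/(2pC^{1/p})$, with*
$$n=O\big(d\,p^2\,\Gamma^p\,(p+\ln(dC))+p^3\,C^{1/p}\ln C\big).$$
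*The constants, including $p_0$, depend only on $\alpha,s,\rho,\nu$.*

For Theorem 2(a), take $p=\sqrt{\ln C/\ln\Gamma}$. For (b), put $x=\min\{\ln(1/a),\sqrt{\ln C\ln\Gamma}\}$ and take $p=\ln C/(x-2\ln\ln C)$. For large $C$ the rate is then at least $e^{-x}\ge a$, and $\ln n\le(1+o(1))\ln C\ln\Gamma/x$.

We need two standard lemmas. The first uses offset symmetrization, as in [19].

**Lemma 5.** *Let $X_1,\dots,X_m$ be independent. Let $N_h=\sum_ih_i(X_i)$, where $h$ ranges over a class of tuples of $\{0,1\}$-valued functions with at most $S$ patterns on any double sample. For $\xi>0$, with probability at least $1-\delta$, every $h$ satisfies*
$$|N_h-\mathbb EN_h|\le\xi\,(N_h+\mathbb EN_h)+\frac{\ln(2S/\delta)}{2\xi}.$$

*Proof.* Let $N'_h$ be computed on an independent copy of the sample. For either sign, Jensen's inequality gives
$$\mathbb E\sup_he^{2\xi[\pm(N_h-\mathbb EN_h)-\xi(N_h+\mathbb EN_h)]}\le\mathbb E\sup_he^{2\xi[\pm(N_h-N_h')-\xi(N_h+N_h')]}.$$
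Swap each pair $(X_i,X'_i)$ independently with probability $\frac12$. Since $\cosh(2\xi)\le e^{2\xi^2}$, each pattern contributes at most $1$ in expectation. The right side is therefore at most $S$. Apply Markov's inequality. ∎

Write $O(B,J)=\sum_{c\in B,\,j\in J}O_{cj}$.

**Lemma 6.** *Suppose $O\ge0$ and $O(B,J)\le x|B|+y|J|$ for all $B,J$. Then $O=O_1+O_2$ with $O_1,O_2\ge0$, where $O_1$ has row sums at most $x$ and $O_2$ has column sums at most $y$.*

*Proof.* Let entry $(c,j)$ send its mass to row $c$, of capacity $x$, or to column $j$, of capacity $y$. A set of entries touching rows $B$ and columns $J$ has mass at most $O(B,J)$, which is within the capacity available to it. The max-flow min-cut theorem gives the assignment. ∎

*Proof of Proposition 4.* Set $\xi=\varepsilon=p^{-2}$. Split each domain's sample into parts of sizes $n_1$ and $n_2$. Hats denote empirical quantities on the first part.

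**Uniform deviations.** Apply Lemma 5 to four kinds of quantities $Z$, each with a weight $\omega$:

- each $Q_{cc}$, uniformly over $\mathcal G$, with $\omega=1$;
- each column sum of $O$, uniformly over $\mathcal G$, with $\omega=1$;
- each row sum of $O$ for the single router $g^\star$, with $\omega=1$;
- each $O(B,J)$ with $B,J$ nonempty, uniformly over $\mathcal G$, with $\omega=|B|+|J|$.

The quantity $O(B,J)$ involves only the regions indexed by $J$, so Sauer's lemma gives $S\le(2n_1C+1)^{d|J|}$. The first two kinds each involve one region. Assign failure probability $(\gamma/8)(2C)^{-\omega}$ to each quantity. These probabilities sum to less than $\gamma/2$. Outside the failure events, for an absolute constant $K_0$,
$$|Z-\hat Z|\le\xi(Z+\hat Z)+\eta\,\omega,\qquad \eta=\frac{K_0\,d\ln(n_1C)}{\xi n_1}. \tag{1}$$

Let $K_1=4\nu+4$ and $K_2=2(K_1+2)/(\beta s-\rho)$. Choose $n_1=O(dp^2\Gamma^p(p+\ln(dC)))$ so that
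$$\eta\le(1-s-\rho)\,e^{-K_2}\,\Gamma^{-p}. \tag{2}$$
For large $p_0$, this implies $\eta\le\xi$.

**Learning the router.** Select any $g\in\mathcal G$ with all $\hat Q_{cc}\ge s-3\xi$, row sums of $\hat O$ at most $\rho+3\xi$, and column sums of $\hat O$ at most $2\nu+1$. Refuse if there is none. By (1), $g^\star$ qualifies. Again by (1), the selected router satisfies
$$Q_{cc}\ge s-6\xi,\qquad\sum_cO_{cj}\le4\nu+3,\qquad O(B,J)\le(\rho+6\xi)|B|+\eta|J|. \tag{3}$$
In particular, every row sum of $O$ is at most $1-s+6\xi$.

**An operator-norm bound.** Decompose $O$ by Lemma 6. In each row, move mass from $O_2$ to $O_1$ until that row of $O_1$ sums to $\rho+6\xi$ or that row of $O_2$ is empty. Now $O_2$ has row sums at most $1-s-\rho$ and column sums at most $\eta$.

By Schur's test, a nonnegative matrix with row sums at most $x$ and column sums at most $y$ has $\ell_p\to\ell_p$ norm at most $x^{1-1/p}y^{1/p}$. Using the weighted AM–GM inequality for $O_1$ and (2) for $O_2$,
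$$\|O_1\|_p\le\rho+\frac{K_1}{p},\qquad \|O_2\|_p\le(\beta s-\rho)e^{-K_2/p}\le\beta s-\rho-\frac{K_1+2}{p},$$
provided $p\ge\max\{12,K_2\}$. Hence $\|O\|_p\le\beta s-2/p$. The learned router may violate the budget on some domains, but this bound lets thinning repair it.

**Thinning.** Put $\lambda=(1-3\varepsilon)\beta(s-6\xi)\le1$. Then
$$\lambda-(1+3\varepsilon)\|O\|_p\ge\frac2p-\frac{12}{p^2}\ge\frac1p .$$
The series $u=\sum_{k\ge0}\lambda^{-k-1}\big((1+3\varepsilon)O\big)^k\mathbf 1$ therefore converges. It satisfies
$$D_{3\varepsilon}u\ge\mathbf 1,\qquad 1\le u_c\le\|u\|_p\le R:=pC^{1/p}.$$
Run Algorithm 1 on the second part, at level $\gamma/2$, with $b=1/R$ and $n_2=\lceil2\kappa R\rceil$.

Theorem 3(a), applied conditionally on the first part, gives soundness for all distributions. Under Assumption 3, apply Theorem 3(b) with $v=u/R$. With overall probability at least $1-\gamma$, the certifier outputs a policy with $a_c\ge Q_{cc}/R\ge s/(2R)$ for all $c$. ∎

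**Remark (the case $\beta s>1-s$).** Take $\xi$ to be a small constant and $n_1=O(\ln C)$, so that $\eta\le\xi$. Output any router with all $\hat Q_{cc}\ge s-3\xi$, without thinning, and refuse if there is none. The first inequality in (3) then enforces the budget.

## Appendix C: Proof of the Lower Bounds in Theorem 2

**Proposition 7.** *There is a constant $K=K(\alpha,s,\rho)$ with the following property. Suppose an integer $L\ge K$ satisfies*
$$2L^5(Ln)^L\le C\qquad\text{and}\qquad\Gamma^L\ge K\min\{n,1/a\}.$$
*Then some class with $d=1$ has no sound certifier that uses $n$ labels per domain and is complete at rate $a$.*

To deduce the lower bounds, we may assume that a certifier exists with $n\le C$. Take the least $L\ge K$ that satisfies the second inequality. Then $L=O(\ln C)$ and the first inequality must fail, so
$$\big(\ln\min\{n,1/a\}+O(1)\big)\big(\ln n+O(\ln\ln C)\big)\ge\ln C\,\ln\Gamma .$$
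This gives the lower bounds in (a), (b) and (c).

*Proof of Proposition 7.* Suppose such a certifier exists.

**The instance.** The query space is $[C]\times[L]$. Let $U_j$ be uniform on the block $\{j\}\times[L]$. For $\sigma\in[L]^C$, the router $g_\sigma$ sends $(j,i)$ to $j$ if $i\ne\sigma_j$, and to $\bot$ otherwise. This class has $d=1$.

Choose disjoint levels $V_0,\dots,V_L\subset[C]$ of sizes $N_l=L^5(Ln)^l$. Let $\bar U_l$ be the average of $U_j$ over $j\in V_l$. Draw $\sigma$ uniformly at random, and let $W_l$ be uniform on the marked points $\{(j,\sigma_j):j\in V_l\}$. Put $s'=sL/(L-1)$. For $c\in V_l$ with $l<L$, set
$$P_c=s'U_c+\mu_l,\qquad\mu_l=\rho\,\bar U_l+(1-s'-\rho)\,W_{l+1}.$$
All other domains, including those in $V_L$, have $P_c=U_c$. For large $L$ these are probability measures, and $g_\sigma$ satisfies Assumption 3 with row and column sums at most $\rho$.

For the output policy $f$, put $T_j=U_j(f_j)$. For $l<L$, let $m_l$ be the largest number such that $T_j\ge m_l$ for at least $(1-1/L)N_l$ members of $V_l$. Define $m_L$ in the same way with the fraction $\frac12$.

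**The marks cannot be avoided.** Generate the sample by first drawing mixture components, blocks and uniform cells, all independently of $\sigma$. Call $j$ *exposed* if a draw from a $W$-component lands in block $j$. At most $nN_{l-1}=N_l/L$ members of $V_l$ are exposed.

Condition on these draws, the exposed marks, and the certifier's random bits. The output is now fixed, and the unexposed marks are independent and uniform.

Fix $l\ge1$ with $m_l>0$. For unexposed $j\in V_l$ with $T_j\ge m_l$, let
$$Y_j=\frac{m_l\,f_j(j,\sigma_j)}{T_j}\le f_j(j,\sigma_j).$$
These variables are independent, have mean $m_l$, and lie in $[0,Lm_l]$. By Chebyshev's inequality, their sum falls more than $N_lm_l/L$ below its mean with probability at most $L^3/N_l$. So, outside an event of probability at most $1/L$,
$$W_l(A)\ge(1-3/L)\,m_l\quad(1\le l<L),\qquad W_L(A)\ge m_L/4 . \tag{4}$$
If $m_l=0$, the corresponding inequality is trivial.

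**Each level multiplies the answer rate.** Suppose that $f$ meets the budget, so $(1+\beta)P_c(f_c)\ge P_c(A)$ for every $c$. Since $U_c(A)\ge T_c$ and $\beta\le1$, each $c\in V_l$ with $l<L$ satisfies
$$\beta s'\,T_c\ge\mu_l(A)-2\mu_l(f_c). \tag{5}$$
Because $\sum_c\mu_l(f_c)\le\mu_l(A)$, at most $2L\le N_l/L$ domains have $2\mu_l(f_c)>\mu_l(A)/L$. Hence $\beta s'm_l\ge(1-1/L)\mu_l(A)$.

We also have $\bar U_l(A)\ge(1-1/L)m_l$. Together with (4), this yields
$$\beta s'\,m_l\ge(1-4/L)\big(\rho\,m_l+(1-s'-\rho)\,m_{l+1}\big),$$
with $m_L/4$ in place of $m_L$ at the last level. Each level thus contributes a factor $\Gamma(1-O(1/L))$. For a constant $c_0>0$, we obtain
$$m_0\ge c_0\,\Gamma^L\,m_L . \tag{6}$$
Moreover $m_L>0$, since $T_j\ge a_j/2>0$ for every $j\in V_L$.

**The case $\Gamma^L\ge K/a$.** With probability at least $1-2\gamma-1/L>0$, the certifier outputs a policy that meets the budget, has all $a_j\ge a$, and satisfies (4). Then $m_L\ge a/2$. For large $K$, (6) contradicts $m_0\le1$.

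**The case $\Gamma^L\ge Kn$.** For $j\in V_L$, consider the instance in which only $P_j$ is changed, to
$$P'_j=(1-\zeta)U_j+\zeta\,\bar U_0,\qquad\zeta=\frac1{2n}.$$
Since $(1-\zeta)^n\ge\frac12$, no event is more than twice as likely under the original instance as under this one.

Call $j$ *fragile* if a policy is output with $(1+\beta)P_j'(f_j)<P'_j(A)$. Soundness on the changed instance shows that, under the original one, $j$ is fragile with probability at most $2\gamma$. By Markov's inequality, more than a quarter of $V_L$ is fragile with probability at most $8\gamma$.

If $j$ is not fragile, the computation behind (5) gives
$$T_j\ge\zeta\,\big(\bar U_0(A)-2\bar U_0(f_j)\big).$$
At most four domains have $\bar U_0(f_j)>\bar U_0(A)/4$. So if at most a quarter of $V_L$ is fragile, then
$$m_L\ge\frac{\zeta\,\bar U_0(A)}{2}\ge\frac{\zeta\,m_0}{4}. \tag{7}$$
With probability at least $1-10\gamma-1/L>0$, both (6) and (7) hold and $m_L>0$. They imply $c_0\Gamma^L\le8n$, which is false for large $K$. ∎

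**Remark (removing the bound $\nu$).** Let $\rho>0$, and give every $j\in V_L$ the law $(1-\rho)U_j+\rho\,\bar U_0$. This violates only the column condition of Assumption 3. Any policy that meets the budget now satisfies (7) with $\zeta=\rho$.

It also has $m_L>0$. This follows from (7) if $\bar U_0(A)>0$, and from $a_j>0$ otherwise. Inequalities (6) and (7) then conflict for a sufficiently large constant $L$. A certifier therefore needs $2L^5(Ln)^L>C$, that is, $n\ge C^{\Omega(1)}$.
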